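\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator{\reduce}{reduce}
\DeclareMathOperator{\frt}{frt}
\DeclareMathOperator{\rt}{rt}

\numberwithin{algorithm}{section}
\numberwithin{equation}{section}
\numberwithin{figure}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of a Depth-Free Forward Error Bound\\ for Planar Quickhull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Koopman and Scholz bound the forward error of their floating point version of
planar Quickhull by $2DF$, where $D$ is the recursion depth and $F$ is their
worst-case error bound for one search for a farthest point. We give a short
direct proof for the same algorithm and rounding model, which excludes overflow
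and underflow. The proof never perturbs the input, and it gives a bound of order
$F$ at every depth.
\end{abstract}

\section{Introduction}

Quickhull builds the convex hull $CH(P)$ of a set $P$ of $n$ points in the plane
by repeatedly replacing a chord with two chords through the point farthest from
it. In floating point arithmetic it may discard a point that it needs, or pick a
point that is not the farthest. The resulting polygon need not be convex, and we
would like to know how far it can be from $CH(P)$.

Koopman and Scholz \cite[Theorem~1]{KS} bound this distance, scaled by the
largest absolute coordinate, by $2DF$. Here $D$ is the recursion depth, and $F$
is $O(n\epsilon)$, $O((m+n/m)\epsilon)$ or $O(\log(n)\epsilon)$ for machine
precision $\epsilon$, according to whether farthest points are found
sequentially, in blocks of size $m$, or pairwise. Their proof moves the points,
at each level of the recursion, so as to make the computed decisions correct. It
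then uses the conditioning of the problem twice to return to the original
points, at a cost of $2F$ per level.

We instead measure all errors vertically and compare each call directly with the
true hull. For their algorithm and rounding model (no overflow or underflow),
this gives the following contributions.

\begin{itemize}
    \item We prove their theorem from one rounding estimate and one induction.
          The proof needs no perturbed point sets, no perturbation analysis and
          no hulls of subproblems.
    \item The same proof removes the factor $D$. The worst-case bound drops from
          $O(n^2\epsilon)$ to $O(n\epsilon)$ for the sequential search, and is
          $O(\log(n)\epsilon)$ for the pairwise search however unbalanced the
          recursion is.
\end{itemize}

\section{Background}

\subsection{Quickhull}

The algorithm needs only one predicate. The inequality
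\begin{equation}\label{eq:test}
    (q_y - p_y)(u_x - u'_x) < (q_x - p_x)(u_y - u'_y)
\end{equation}
says that $u$ lies farther to the left of the oriented line $pq$ than $u'$ does.
We write $\widehat{\frt}(p,q,u,u')$ for its floating point evaluation. The test
whether $u$ is to the left of $pq$ is the special case
$\widehat{\rt}(p,u,q) := \widehat{\frt}(p,q,u,p)$.

A farthest point of a set $S$ is estimated by a \emph{reduction}
$\reduce \widehat{\frt}(p,q,-,-)\,S$. This is a knockout tournament on a binary
tree with leaves $S$, in which a match between $u$ and $u'$ goes to $u$ if
$\widehat{\frt}(p,q,u,u')$ holds and to $u'$ otherwise. Throughout, $k \geq 1$ is
a bound on the height of all the trees used. For the sequential, blocked and
pairwise reductions \cite[Algorithms~4.2--4.4]{KS} we can take, respectively,
\begin{equation}\label{eq:k}
    k = n, \qquad k = m + n/m, \qquad k = \lceil \log_2 n \rceil .
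\end{equation}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
    \Require $P$: finite set of points with floating point coordinates.
    \Ensure $\Gamma$: closed polygonal curve.
    \State Let $p$ be a left-most and $q$ a right-most point of $P$.
    \State $\Gamma :=$ \Call{Hull}{$P,p,q$} followed by \Call{Hull}{$P,q,p$}.
    \Function{Hull}{$X,p,q$}
        \State $S := \{u \in X \mid \widehat{\rt}(p,u,q)\}$.
        \If{$S = \emptyset$}
            \State \Return the segment $pq$.
        \EndIf
        \State $r := \reduce \widehat{\frt}(p,q,-,-)\,S$.
        \State \Return \Call{Hull}{$S,p,r$} followed by \Call{Hull}{$S,r,q$}.
    \EndFunction
\end{algorithmic}
\caption{Quickhull with computed predicates.}
\label{alg:quickhull}
\end{algorithm}

Algorithm~\ref{alg:quickhull} is Algorithm~4.1 of \cite{KS}, with the filtering
moved into the called function and the output points joined in the order in which
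they are listed, repetitions included. We call $pq$ the \emph{chord} of a call
and $r$ its \emph{pivot}. The two initial calls return the \emph{upper path} and
the \emph{lower path}.

Both subcalls reject the pivot, because for it the two sides of \eqref{eq:test}
evaluate to the same number. So $|S|$ decreases along the recursion, and stopping
already at $|S| = 1$, as in \cite{KS}, gives the same output.

Ties in the first line may be broken arbitrarily, unless $P$ lies on one vertical
line. In that case we take its two ends and the output is exact, so we exclude
this case from now on.

\subsection{Numerical Robustness}\label{subsec:model}

Each subtraction and multiplication is rounded to nearest, without overflow or
underflow. It therefore has relative error at most $\epsilon < 1/6$, preserves
signs, and is symmetric under negation. We use one standard fact
\cite[Lemma~3.1]{Higham}: a product of six factors $(1+\delta_i)^{\pm 1}$ with
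$|\delta_i| \leq \epsilon$ equals $1+\theta$, where
$|\theta| \leq \gamma_6 := 6\epsilon/(1-6\epsilon)$.

The computed polygon $\hat{H}$ consists of $\Gamma$ and all points around which
$\Gamma$ has non-zero winding number. We do not assume that it is convex or that
$\Gamma$ is simple. Following \cite{KS}, the \emph{forward error} is
\[
    d_M(\hat{H}, CH(P)) := d(\hat{H}, CH(P))/M,
\]
where $d$ is the Hausdorff distance and $M$ is the largest absolute value of a
coordinate in $P$.

\section{Geometric Tests}

For a chord with $p_x < q_x$, the \emph{height} of a point $u$ is its signed
vertical distance to the line $pq$,
\[
    h(u) := u_y - p_y - \frac{q_y - p_y}{q_x - p_x}(u_x - p_x).
\]
Lemma~\ref{lem:tests} shows that the tests compare heights accurately, even when
the chord is very steep. The tolerances for one test and for one reduction are
\[
    \eta := 2\gamma_6 M \qquad\text{and}\qquad \phi := k\eta \geq \eta .
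\]

\begin{lemma}\label{lem:tests}
In a call \textsc{Hull}$(X,p,q)$ with $p_x < q_x$,
\begin{enumerate}
    \item[(i)] every $u \in X$ with $h(u) > \eta$ belongs to $S$;
    \item[(ii)] $h \geq -\eta$ on the returned path;
    \item[(iii)] $h(r) \geq h(u) - \phi$ for every $u \in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Evaluating \eqref{eq:test} takes six roundings. Collect them in one factor
$1+\theta$ on the right and divide by $q_x - p_x$. This gives
\[
    \widehat{\frt}(p,q,u,u') \iff h(u) - h(u') > -\theta\,(u_y - u'_y),
    \qquad\text{where } |\theta\,(u_y - u'_y)| \leq \eta .
\]
Taking $u' = p$ proves (i) and shows that $h \geq -\eta$ on $S$. This implies
(ii), since $h$ is affine and the corners of the path lie in $S \cup \{p,q\}$.
Finally, the winner of a match is at most $\eta$ lower than the loser, and there
are at most $k$ matches between the leaf $u$ and the root. This proves (iii).
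\end{proof}

\section{Numerical Stability of Quickhull}

\begin{theorem}\label{thm:main}
In the arithmetic of Subsection~\ref{subsec:model}, and with reductions of height
at most $k$, the forward error of Algorithm~\ref{alg:quickhull} is at most $2F$,
where $F := (2k+1)\gamma_6$. In particular it is at most $2DF$, where $D \geq 1$
is the recursion depth.
\end{theorem}

By \eqref{eq:k}, this $F$ is $O(n\epsilon)$, $O((m+n/m)\epsilon)$ and
$O(\log(n)\epsilon)$ for the three reductions, as in \cite{KS}. We compare the
constants in Subsection~\ref{subsec:discussion}.

\begin{proof}[Proof sketch]
Look at the true hull in the vertical strip over a chord
(Figure~\ref{fig:strip}). If it rises at most $2\phi$ above the chord, later
decisions do not matter, because the path never drops more than $\eta$ below the
chord. If it rises higher, convexity forces the pivot into the strip and to
within $\phi$ of the true boundary. So the pivot inherits no error from the ends
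of the chord.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.1]
    \draw[thick] (-1,-0.3) -- (0.8,0.9) -- (2.2,1.6) -- (3.6,1.75)
                 -- (5.2,1.0) -- (7,-0.5);
    \draw[dotted] (0,-0.6) -- (0,2.2);
    \draw[dotted] (6,-0.6) -- (6,2.2);
    \draw (0,0) -- (6,0);
    \draw[red] (0,0) -- (3,1.4) -- (6,0);
    \fill (0,0) circle (1.5pt) node[below right] {$p$};
    \fill (6,0) circle (1.5pt) node[below left] {$q$};
    \fill (3,1.4) circle (1.5pt) node[below] {$r$};
    \fill (3.6,1.75) circle (1.5pt) node[above] {$t$};
\end{tikzpicture}
\caption{The top of the true hull (thick) passes at most $\phi$ above $p$ and
         $q$. Its highest point $t$ in the strip takes part in the reduction, so
         it also passes at most $\phi$ above the pivot $r$.}
\label{fig:strip}
\end{figure}

\begin{proof}
Write $K = CH(P)$ and $\delta = 2\phi + \eta = 2FM$. Call a vertical line
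\emph{inner} if $K$ has points strictly on both sides of it. For $z \in K$ on an
inner line, the \emph{gap} $g(z)$ is the distance from $z$ to the top point of
$K$ on that line. For all other $z \in K$ we put $g(z) = 0$. A call with
$p_x < q_x$ has the \emph{strip} $p_x \leq x \leq q_x$, and such a call is
\emph{good} if
\begin{enumerate}
    \item[(a)] $g(p) \leq \phi$ and $g(q) \leq \phi$, and
    \item[(b)] $S$ contains every point of $P$ in the strip with $h > \eta$.
\end{enumerate}

\noindent\textbf{Claim.}
\emph{If $z$ lies on the path of a good call and in its strip, then
$g(z) \leq \delta$.}

\medskip
We use induction on $|S|$. Intersect $K$ with the strip, and let $t$ be a vertex
of this polygon that maximises $h$. Then
\begin{equation}\label{eq:gap}
    g(v) \leq h(t) - h(v) \quad\text{for every $v \in K$ in the strip.}
\end{equation}
If $h(t) \leq 2\phi$, the claim follows from \eqref{eq:gap} and
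Lemma~\ref{lem:tests}(ii). So let $h(t) > 2\phi$.

By (a), the points of $K$ on an inner side of the strip have $h \leq \phi$. Thus
$t$ is on no inner side, so it is a vertex of $K$, and $t \in S$ by (b). Hence
there is a pivot, and $h(r) \geq h(t) - \phi > \phi$ by
Lemma~\ref{lem:tests}(iii). The segment $tr$ lies in $K$ and has $h > \phi$
throughout, so it meets no inner side. Therefore $r$ is in the strip, and
$g(r) \leq \phi$ by \eqref{eq:gap}.

Take a subcall whose path contains $z$. If its chord is vertical, then it lies on
a side that is not inner, so it runs up the left-most vertical line of $K$ or
down the right-most one. Its filter compares a non-negative left side of
\eqref{eq:test} with zero and selects nothing. So $z$ is on that chord, and
$g(z) = 0$.

Otherwise let $h'$ be the height function of the subcall. The difference $h - h'$
is an affine function of $x$ alone. It is $0$ at the end that the subcall's chord
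shares with $pq$, and $h(r) > 0$ at $r$. Hence
\begin{align*}
    h &\geq h'        &&\text{in the strip of the subcall,}\\
    h &\geq h' + h(r) &&\text{in the rest of the strip of $pq$.}
\end{align*}
By the first inequality and Lemma~\ref{lem:tests}(i), the subcall inherits (b),
so it is good. If $z$ is in its strip, we are done by induction. If not, the
second inequality and Lemma~\ref{lem:tests}(ii) for the subcall give
$h(z) \geq h(r) - \eta \geq h(t) - \phi - \eta$, so $g(z) \leq \phi + \eta$ by
\eqref{eq:gap}. This proves the claim.

\medskip
The first call is good by Lemma~\ref{lem:tests}(i), and its strip contains $K$.
So the upper path, which crosses every inner line, meets it only within $\delta$
of the top of $K$. Negating all coordinates changes no test, so the same holds
for the lower path and the bottom of $K$.

Now let $v \in K$ lie on an inner line. If $v$ is within $\delta$ of the top or
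bottom of $K$ on this line, it is within $\delta$ of a crossing of $\Gamma$.
Otherwise the upper path passes from left to right meeting the line only above
$v$, and the lower path returns meeting it only below $v$. Then $\Gamma$ winds
once around $v$, and $v \in \hat{H}$. The points on inner lines are dense in $K$,
so all of $K$ is within $\delta$ of $\hat{H}$. Conversely $\hat{H} \subseteq K$,
because $\Gamma \subseteq K$ and $K$ is convex.
\end{proof}

\subsection{Discussion}\label{subsec:discussion}

The bounds on $F$ in \cite[Lemma~3]{KS} are stated asymptotically. Their
derivation charges $\gamma_6$ per comparison, which suggests the explicit value
$k\gamma_6$ with $k$ as in \eqref{eq:k}. Our proof also gives the bound
$2Dk\gamma_6$ that results from this smaller value. Here $D$ counts nested calls,
and a call with $|S| \leq 1$ is a leaf, as in their algorithm.

For $D \geq 3$ this follows from $4k + 2 \leq 6k$. For smaller $D$, note that the
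threshold $2\phi$, rather than $\phi$, served only to place $r$ in the strip and
off its inner sides. If $D \leq 2$ this is automatic: a call is either initial,
and has no inner sides, or has $|S| \leq 1$, so that $t \in S$ forces $r = t$.
The proof then works with $\delta = \phi + \eta$. For $D = 2$ the error is thus
at most $(2k+2)\gamma_6 \leq 4k\gamma_6$. For $D = 1$ no match is played, so we
may take $\phi = \eta$ and obtain $4\gamma_6$. This is at most $2k\gamma_6$ when
$n \geq 3$, and for $n = 2$ the output is exact.

The theorem does not depend on our convention for filling in $\Gamma$. The
winding number found in the proof is odd, so the even--odd rule gives the same
bound. So does taking the convex hull of the output, since
$\hat{H} \subseteq CH(\Gamma) \subseteq CH(P)$.

\section{Related and Future Work}

Planar Quickhull goes back to Eddy \cite{Eddy} and Bykat \cite{Bykat}. Barber et
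al.\ \cite{Barber} treat general dimension, and handle rounding by returning
thick facets. Fortune \cite{Fortune} and Jaromczyk and Wasilkowski \cite{JW}
prove error bounds for variants of Graham Scan.

The closest work is that of Koopman and Scholz \cite{KS}, whose proof is the only
earlier one we know of. The floating point algorithm, the form of the test
\eqref{eq:test}, the three reductions and the measure $d_M$ are theirs. So are
the two ideas behind Lemma~\ref{lem:tests}: collecting six roundings in one
factor, and adding up losses along a chain of comparisons. Their Lemmas~1--3
bound perpendicular distances. We have redone the calculation for vertical
distances, which is the stronger statement and the one that fits the strips.

Vertical errors over a recursively divided interval are familiar from the
Sandwich algorithm for convex functions, analysed by Rote \cite{Rote}. Its chord
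rule is the pivot rule of Quickhull. Daskalakis et al.\ \cite{DDY} study this
rule also with an approximate oracle. In their setting the oracle sees the whole
input and the recursion stops at a set tolerance. Quickhull searches only the
survivors of an inexact filter and has no such tolerance. Condition (b) and the
case $h(t) \leq 2\phi$ deal with these two differences.

Condition (b) relies on both subcalls filtering all of $S$, as they do in
\cite{KS}. We make no claim about implementations that pass each point to at most
one subcall. We also leave open Hypothesis~1 of \cite{KS}, that the sequential
reduction has expected error $O(\epsilon)$ on randomly ordered input.

\section{Conclusion}

Measured vertically, a computed test errs by at most $\eta$ and a reduction of
height $k$ by at most $k\eta$. Until a chord is already close to the true
boundary, each new pivot lies within $k\eta$ of that boundary, regardless of the
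errors in earlier pivots. In the absence of overflow and underflow, this bounds
the forward error of Algorithm~\ref{alg:quickhull} by $(4k+2)\gamma_6$, which
gives the theorem of Koopman and Scholz without the dependence on the recursion
depth.

\begin{thebibliography}{9}

\bibitem{Barber}
C.~B. Barber, D.~P. Dobkin, and H.~Huhdanpaa.
The Quickhull algorithm for convex hulls.
\emph{ACM Transactions on Mathematical Software}, 22(4):469--483, 1996.

\bibitem{Bykat}
A.~Bykat.
Convex hull of a finite set of points in two dimensions.
\emph{Information Processing Letters}, 7(6):296--298, 1978.

\bibitem{DDY}
C.~Daskalakis, I.~Diakonikolas, and M.~Yannakakis.
How good is the Chord algorithm?
In \emph{Proceedings of SODA 2010}, pages 978--991. Full version:
arXiv:1309.7084.

\bibitem{Eddy}
W.~F. Eddy.
A new convex hull algorithm for planar sets.
\emph{ACM Transactions on Mathematical Software}, 3(4):398--403, 1977.

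\bibitem{Fortune}
S.~Fortune.
Stable maintenance of point set triangulations in two dimensions.
In \emph{Proceedings of FOCS 1989}, pages 494--499.

\bibitem{Higham}
N.~J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}.
SIAM, second edition, 2002.

\bibitem{JW}
J.~W. Jaromczyk and G.~W. Wasilkowski.
Computing convex hull in a floating point arithmetic.
\emph{Computational Geometry}, 4(5):283--292, 1994.

\bibitem{KS}
T.~Koopman and S.-B. Scholz.
Quickhull is usually forward stable.
arXiv:2510.09431, 2025.

\bibitem{Rote}
G.~Rote.
The convergence rate of the Sandwich algorithm for approximating convex
functions.
\emph{Computing}, 48:337--361, 1992.

\end{thebibliography}

\end{document}
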